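\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Err}{\mathcal E}
\newcommand{\hh}{\widehat h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Lower-Level Solvers for Multilevel Monte Carlo\\
in Zeroth-Order Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
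\maketitle

\begin{abstract}
Multilevel gradient estimators for bilevel learning are built from the successive
outputs of a lower-level solver. Chada, Salehi, Staudigl and Weissmann bounded
their cost for four standard solvers. We minimize this cost bound over all
first-order solvers, level hierarchies and sample allocations. For strongly convex
composite problems with condition number $\kappa$, we determine the leading constant
exactly for every $\kappa$. It equals
$\frac{3\sqrt3}{2}\sqrt\kappa+\mathcal O(\log\kappa)$ and is attained by weighted
averages of a new accelerated proximal method. The same constant is the least
product of expected work and relative second moment among all unbiased estimators
of the minimizer. In comparison, consecutive iterates of gradient descent give a
constant of order $\kappa$, and those of FISTA give at least $\kappa^{3/2}$. For
gradients with Gaussian noise, we prove a Cram\'er--Rao bound for the multilevel
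cost and show that it is attained by applying Polyak--Ruppert averaging twice.
Statistically efficient solvers cannot attain it. They lose a factor of at least
$1.54$ with any choice of levels, and an unbounded factor with consecutive levels.
\end{abstract}

\section{Introduction}
In bilevel learning, hyperparameters are tuned through the solutions of many
variational reconstruction problems, and these lower-level solves account for most
of the work. Multilevel Monte Carlo (MLMC) reduces the work by stopping most solves
early and correcting the result with a few long ones. This changes what is required
of a solver. Classical methods are designed to have a small error when they stop,
whereas a multilevel estimator pays for every move along the trajectory. In this
paper we find the solvers that are optimal for this second criterion.

\subsection{Mathematical formulation}
We work in the setting of Chada, Salehi, Staudigl and Weissmann \cite{CSSW}. Let
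$(X,D)$ be a random pair of ground truth and data, $\mathcal X$ a separable Hilbert
space, and $y\in\R^d$ a hyperparameter. The reconstruction and the upper-level
objective are
\[
 h(y,D)=\arg\min_{x\in\mathcal X}\{f_{y,D}(x)+\mathcal S_y(x)\},\qquad
 \Psi(y)=\E[g(h(y,D),X)],
\]
where $g$ is $1$-Lipschitz in its first argument. A derivative-free method needs
estimates of the gradient of $\Psi_\eta(y)=\E[\Psi(y+\eta U)]$, where
$U\sim\mathcal N(0,I_d)$ is independent of $(X,D)$.

\begin{definition}[Solvers and schemes]
A \emph{solver} accesses $f_{y,D}$ only through an oracle. Each query is a
measurable function of an independent random seed and the earlier answers. The
solver may know $y$, $\mathcal S_y$ and the law of $D$. A \emph{scheme} consists of
a solver, integers $0=c_0<c_1<\dots<c_L$, approximations
$\hh_0=0,\hh_1,\dots,\hh_L$, and sample sizes $N_1,\dots,N_L>0$, where $\hh_\ell$
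is a measurable function of the seed and the first $c_\ell$ answers. The hierarchy
is \emph{consecutive} if $c_\ell=\ell$.
\end{definition}

Put $Q_\ell=\eta^{-1}[g(\hh_\ell(y+\eta U,D),X)-g(\hh_\ell(y,D),X)]U$, so that
$Q_0=0$. The multilevel estimator $\widehat{\mathcal G}$ is the sum over
$\ell=1,\dots,L$ of independent averages of $N_\ell$ copies of
$Q_\ell-Q_{\ell-1}$. As in \cite{CSSW}, $N_\ell$ is real: one may draw a
Poisson$(N_\ell)$ number of copies and divide their sum by $N_\ell$. At a given
hyperparameter, define
\begin{equation}\label{eq:def}
 b_\ell=\E\|\hh_\ell-h\|^2,\quad v_\ell=\E\|\hh_\ell-\hh_{\ell-1}\|^2,\quad
 \Err=\sum_{\ell=1}^L\frac{v_\ell}{N_\ell}+b_L,\quad
 \Cost=\sum_{\ell=1}^LN_\ell c_\ell .
\end{equation}
Independence of the levels and the Lipschitz property of $g$ give
\begin{equation}\label{eq:mse}
 \E\|\widehat{\mathcal G}-\nabla\Psi_\eta(y)\|^2
 \le\frac2{\eta^2}\E\big[\|U\|^2(\Err(y+\eta U)+\Err(y))\big]
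 \le\frac{4d}{\eta^2}\sup_{y'}\Err(y').
\end{equation}
This is the error bound of \cite{CSSW}, except that we keep the supremum over the
hyperparameter outside the sum over levels. Each sample needs two solves, so the
expected number of oracle calls is $2\Cost$. For a fixed hierarchy with
$b_L<\delta$, the least cost of achieving $\Err\le\delta$ is
$(\sum_\ell\sqrt{v_\ell c_\ell})^2/(\delta-b_L)$.

\subsection{Solution strategy}
In \cite{CSSW} this cost is bounded for gradient descent, FISTA, stochastic
gradient descent (SGD) and Polyak--Ruppert averaged SGD. Solvers with the same rate
of convergence turn out to have very different costs. This suggests treating the
solver as the unknown.
\begin{quote}
\emph{What is the least cost of achieving $\Err\le\delta$ over all schemes, and
which solver attains it?}
\end{quote}
Our answer has two steps. First, weighted averaging converts a bound on a weighted
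sum of solver errors into a bound on $\Err$, and a projection argument gives a
converse. The question thus becomes one about the whole sequence of errors that a
solver can achieve on a single problem. Second, we solve that question. For exact
gradients we construct a family of methods and a family of hard problems, and show
that the optimization problems for their parameters are Lagrange duals.

\paragraph{Main results.}
\begin{enumerate}
\item For composite problems with condition number $\kappa$, the least cost of
relative accuracy $\delta$ is $(C(\kappa)+o(1))/\delta$ as $\delta\to0$. Here
$C(\kappa)$ is given by a minimization over scalar sequences, and
$C(\kappa)=\frac{3\sqrt3}2\sqrt\kappa+\mathcal O(\log\kappa)$.
Algorithm~\ref{alg} attains this value, and the lower bound covers all randomized
solvers (Theorem~\ref{thm:det}).
\item The constant does not come from the multilevel form of the estimator. It is
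also the least product of expected work and relative second moment among all
unbiased estimators of the minimizer (Theorem~\ref{thm:det}(iii)).
\item With consecutive levels, FISTA is worse than gradient descent by a factor of
order at least $\sqrt\kappa$, and worse than the optimum by a factor of order at
least $\kappa$ (Proposition~\ref{prop:fista}).
\item For gradients with Gaussian noise, the least cost is
$(\sigma^2+o(1))\delta^{-1}\log^2(1/\delta)$, where $\sigma^2$ is the
Cram\'er--Rao constant. Twice averaged SGD attains it without knowledge of the
Hessian (Theorem~\ref{thm:sto}). If an optimal hierarchy has an asymptotic
mean-square error constant, that constant is exactly $2\sigma^2$
(Theorem~\ref{thm:rigid}).
\end{enumerate}
Table~\ref{tab} summarizes the costs. Apart from item 2, the lower bounds concern
the quantity $\Err$. For a particular loss $g$, inequality \eqref{eq:mse} need not
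be tight.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Gradients & Hierarchy & Leading cost as $\delta\to0$\\
\midrule
Exact & Gradient descent, consecutive & $\Theta(\kappa)\,\delta^{-1}$\\
Exact & FISTA, consecutive & $\Omega(\kappa^{3/2})\,\delta^{-1}$\\
Exact & Algorithm~\ref{alg} (optimal) & $C(\kappa)\,\delta^{-1}$\\
\midrule
Noisy & Efficient solver, consecutive & $\omega(\delta^{-1}\log^2\delta^{-1})$\\
Noisy & Efficient solver, any levels & at least $1.54\,\sigma^2\delta^{-1}\log^2\delta^{-1}$\\
Noisy & Twice averaged SGD (optimal) & $\sigma^2\delta^{-1}\log^2\delta^{-1}$\\
\bottomrule
\end{tabular}
\caption{Multilevel cost by lower-level solver.}\label{tab}
\end{table}

\subsection{Related work}
The design of MLMC estimators \cite{Giles} and of their randomized versions has
mostly been studied for a given approximation method. One then optimizes the levels
\cite{HNST}, the truncation probabilities \cite{RG}, or both \cite{BA}. The weighted
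sum in Lemma~\ref{lem:avg} is the second moment of the coupled-sum estimator of
McLeish \cite{McL} and Rhee and Glynn \cite{RG}. The lemma shows that independent
levels reach the same value after averaging. Kahal\'e \cite{Kah} proved a lower
bound of the same kind as Lemma~\ref{lem:low} for high-dimensional integration,
which matches his upper bound up to a logarithm. For stochastic solvers, the order
$\delta^{-1}\log^2(1/\delta)$ was obtained with geometric levels by Asi et al.\
\cite{Asi}, building on \cite{BG}, and with consecutive levels in \cite{CSSW}.
The lower bound in \cite{CSSW} concerns one fixed hierarchy.

The closest works to Section~\ref{sec:det} are the information-theoretic exact
method (ITEM) of Taylor and Drori \cite{TD} and the matching lower bound of Drori
and Taylor \cite{DT}. They determine the least worst-case distance to the minimizer
after a fixed number of queries. Their hard function changes with that number, so
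their result does not determine the multilevel cost, which involves all stopping
times at once. Algorithm~\ref{alg} has the form of ITEM with different parameters,
and its proximal step is placed as in the proximal variant of ITEM \cite{UBDT}. Our
hard problems are of the Drori--Taylor type, combined with the random rotation
technique of \cite{WS}. The order $\sqrt\kappa$ alone can be reached by restarting
an accelerated method and using one level per restart. The contributions here are
the exact value, the method that attains it, and the lower bound over all schemes.

\subsection{Organization of the paper}
Section~\ref{sec:abs} proves the two general cost bounds. Section~\ref{sec:det}
treats exact gradients and Section~\ref{sec:sto} treats noisy gradients. Two
calculations are given in the appendix.

\section{Cost accounting for arbitrary solvers}\label{sec:abs}
From now on $y$ is fixed, and we write $f$, $\mathcal S$ and $h$ without their
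arguments. We denote by $\F_k$ the $\sigma$-algebra generated by the seed and the
first $k$ oracle answers.

\subsection{Upper bound by averaging}
For weights $0=W_0<W_1\le W_2\le\cdots$, put
\[
 w_k=W_{k+1}-W_k\quad(k\ge0),\qquad
 \nu_\ell=\frac1{W_\ell}-\frac1{W_{\ell+1}}\quad(\ell\ge1).
\]

\begin{lem}[Weighted averaging]\label{lem:avg}
Let $z_0=0$ and let $z_k$ be $\F_k$-measurable. For $0<N\le W_{L+1}$, the
consecutive scheme
\[
 \hh_\ell=\frac1{W_{\ell+1}}\sum_{k=0}^\ell w_kz_k,\qquad N_\ell=N\nu_\ell
\]
satisfies
\[
 \Err\le\frac1N\sum_{k=0}^Lw_k\E\|z_k-h\|^2,\qquad
 \Cost\le N\sum_{k=1}^L\frac1{W_k}.
\]
A level with $\nu_\ell=0$ repeats its predecessor and is omitted.
\end{lem}
\begin{proof}
The point $\hh_\ell$ is the weighted mean of $\hh_{\ell-1}$ and $z_\ell$ with
weights $W_\ell$ and $w_\ell$. Hence
\[
 W_{\ell+1}\|\hh_\ell-h\|^2+\frac{W_\ell w_\ell}{W_{\ell+1}}\|z_\ell-\hh_{\ell-1}\|^2
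 =W_\ell\|\hh_{\ell-1}-h\|^2+w_\ell\|z_\ell-h\|^2 .
\]
Since $\hh_\ell-\hh_{\ell-1}=(w_\ell/W_{\ell+1})(z_\ell-\hh_{\ell-1})$, the second
term on the left is $\|\hh_\ell-\hh_{\ell-1}\|^2/\nu_\ell$. Summing and taking
expectations gives
\begin{equation}\label{eq:identity}
 \sum_{\ell=1}^L\frac{v_\ell}{\nu_\ell}+W_{L+1}b_L=\sum_{k=0}^Lw_k\E\|z_k-h\|^2 ,
\end{equation}
which proves the first bound. The second follows from
$\sum_{\ell\le L}\ell\nu_\ell=\sum_{k\le L}1/W_k-L/W_{L+1}$.
\end{proof}

\subsection{Lower bound by projection}
Let $r_k=\E\|h-\E[h\mid\F_k]\|^2$ be the least mean-square error that is possible
after $k$ queries. The expectation includes the random data.

\begin{lem}[Cost lower bound]\label{lem:low}
Let $a_1,\dots,a_K\ge0$ satisfy $r_k\ge\sum_{j>k}a_j^2$ for $0\le k<K$. Then
\[
 \Err\cdot(\Cost+K)\ge\Big(\sum_{k=1}^Ka_k\Big)^2 .
\]
\end{lem}
\begin{proof}
On square-integrable $\mathcal X$-valued random variables, let
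$\Pi_k=\E[\cdot\mid\F_k]-\E[\cdot\mid\F_{k-1}]$ for $1\le k<K$, and let
$\Pi_K=I-\E[\cdot\mid\F_{K-1}]$. These are mutually orthogonal projections. Put
$\Delta_\ell=\hh_\ell-\hh_{\ell-1}$ and $M_k=1+\sum_{\ell:c_\ell\ge k}N_\ell$. We
have $h=\sum_\ell\Delta_\ell+(h-\hh_L)$, and $\Pi_k\Delta_\ell=0$ if $c_\ell<k$. By
Cauchy--Schwarz,
\[
 \frac{\E\|\Pi_kh\|^2}{M_k}\le\sum_{\ell=1}^L\frac{\E\|\Pi_k\Delta_\ell\|^2}{N_\ell}
 +\E\|\Pi_k(h-\hh_L)\|^2 .
\]
The sum of the right-hand sides over $k$ is at most $\Err$. The sequence $1/M_k$ is
nondecreasing and $\sum_{j>k}\E\|\Pi_jh\|^2=r_k$. Summation by parts and
Cauchy--Schwarz therefore give
\[
 \Err\ge\sum_k\frac{\E\|\Pi_kh\|^2}{M_k}\ge\sum_k\frac{a_k^2}{M_k}
 \ge\frac{(\sum_ka_k)^2}{\sum_kM_k}.
\]
Finally, $\sum_kM_k\le K+\Cost$.
\end{proof}

\section{Lower-level solvers with exact gradients}\label{sec:det}
\begin{ass}[Composite lower level]\label{ass:det}
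The function $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, where
$\kappa>1$. The function $\mathcal S$ is proper, closed and convex. The oracle
returns $f(x)$ and $\nabla f(x)$.
\end{ass}
After rescaling, this is the class used for FISTA in \cite{CSSW}. We seek
dimension-free bounds and so take $\mathcal X$ infinite-dimensional. The upper
bounds hold in every dimension. Let $\Cost^*(\kappa,\delta)$ be the infimum of
$\Cost$ over the schemes that satisfy $\Err\le\delta\|h\|^2$ on every fixed problem
in the class. For random data, such a scheme satisfies $\Err\le\delta\,\E\|h\|^2$.

\begin{definition}[Admissible parameters]
Let $B_0=0$ and $B_1,B_2,\ldots>0$. For $k\ge1$ put
\begin{equation}\label{eq:tW}
 t_k=\frac{(\kappa-1)B_k-\kappa B_{k-1}}{2B_k},\qquad
 W_k=1+\kappa B_{k-1}-B_kt_k^2 .
\end{equation}
The sequence $(B_k)$ is \emph{admissible} if all $t_k\ge0$ and
$0<W_1\le W_2\le\cdots$. We define
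\begin{equation}\label{eq:C}
 C(\kappa)=\inf\Big\{\sum_{k\ge1}\frac1{W_k}:\ (B_k)\text{ admissible}\Big\}.
\end{equation}
\end{definition}

\begin{theorem}[Exact multilevel complexity]\label{thm:det}
Let $\kappa>1$.
\begin{enumerate}
\item[\rm(i)] The infimum in \eqref{eq:C} is attained. Moreover
$C(\kappa)\le\frac{3\sqrt3}2\sqrt\kappa+\frac32$, and
$C(\kappa)\ge\frac{3\sqrt3}2\sqrt\kappa-\mathcal O(\log\kappa)$ as
$\kappa\to\infty$.
\item[\rm(ii)] For every $\delta>0$ we have
$\Cost^*(\kappa,\delta)\le C(\kappa)/\delta$, and
\[
 \lim_{\delta\to0}\delta\Cost^*(\kappa,\delta)=C(\kappa).
\]
\item[\rm(iii)] Let a solver stop after a random number $J$ of queries and return
$\widetilde h$. If
\[
 \E\widetilde h=h,\qquad\E\|\widetilde h\|^2\le V\|h\|^2,\qquad\E J\le T
\]
on every problem satisfying Assumption~\ref{ass:det}, then $VT\ge C(\kappa)$. Some
solver attains equality.
\end{enumerate}
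\end{theorem}

The upper bound in (i) is given by the explicit sequence
\begin{equation}\label{eq:explicit}
 s_k=\sqrt{\frac{1+\kappa B_{k-1}}3},\qquad
 \sqrt{B_k}=\frac{s_k+\sqrt{s_k^2+\kappa(\kappa-1)B_{k-1}}}{\kappa-1},
\end{equation}
for which $B_kt_k^2=s_k^2$ and $W_k=2s_k^2$. By \eqref{eq:mse}, the resulting
scheme estimates $\nabla\Psi_\eta(y)$ with mean-square error $\varepsilon^2$ using
in expectation at most
\[
 12\,d\,(\sqrt{3\kappa}+1)\,\eta^{-2}\varepsilon^{-2}\sup_{y'}\E\|h(y',D)\|^2
\]
lower-level gradients. The proof of the theorem occupies the next three
subsections.

\subsection{The optimal method}
\begin{algorithm}[h]
\caption{Averaged accelerated proximal method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an admissible sequence, with $t_k,W_k$ from \eqref{eq:tW}.
Set $x_0=z_0=\hh_0=0$.
\FOR{$k=1,2,\dots$}
\STATE $u_k=x_{k-1}+\frac{2t_k}{\kappa-1}(z_{k-1}-x_{k-1})$
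\STATE $z_k=\prox_{\mathcal S/(1+t_k)}\big((t_kz_{k-1}+u_k-\nabla f(u_k))/(1+t_k)\big)$
\STATE $x_k=\big((\kappa-1)u_k+(1+t_k)z_k-t_kz_{k-1}\big)/\kappa$
\STATE $\hh_k=\hh_{k-1}+(1-W_k/W_{k+1})(z_k-\hh_{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}
Each iteration uses one gradient and one proximal step. If $\mathcal S=0$ and the
number $3$ in \eqref{eq:explicit} is replaced by $1$, all $W_k$ vanish and lines
3--5 become ITEM. The slower growth of $B_k$ in \eqref{eq:explicit} leaves room to
control all iterates at once.

\begin{prop}[Weighted error bound]\label{prop:upper}
Under Assumption~\ref{ass:det}, Algorithm~\ref{alg} satisfies
$\sum_{k\ge0}w_k\|z_k-h\|^2\le\|z_0-h\|^2$.
\end{prop}
\begin{proof}
The iteration commutes with translations. It is also unchanged when a linear
function is moved from $f$ to $\mathcal S$. We may therefore assume that $h=0$,
with $x_0=z_0$ arbitrary, and that $f$ and $\mathcal S$ are nonnegative and vanish
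at $0$. Then $\widetilde f=f-\frac12\|\cdot\|^2$ is convex and
$(\kappa-1)$-smooth, with minimum $0$ at the origin. Put
\[
 \gamma_k=\nabla\widetilde f(u_k),\qquad p_k=(\kappa-1)u_k-\gamma_k,\qquad
 \psi_k=(\kappa-1)\widetilde f(u_k)-\tfrac12\|\gamma_k\|^2 .
\]
By lines 3--5 there is $\zeta_k\in\partial\mathcal S(z_k)$ such that
\begin{gather}
 (1+t_k)z_k+\zeta_k=t_kz_{k-1}-\gamma_k,\label{eq:z}\\
 p_k=\kappa x_k+\zeta_k,\qquad
 (\kappa-1)B_ku_k=\kappa B_{k-1}x_{k-1}+2B_kt_kz_{k-1}.\label{eq:p}
\end{gather}
Terms with the factor $B_0=0$ are omitted below.

The standard inequality
$\widetilde f(u_j)\ge\widetilde f(u_k)+\ip{\gamma_k}{u_j-u_k}
+\frac{\|\gamma_j-\gamma_k\|^2}{2(\kappa-1)}$ for smooth convex functions is
equivalent to $\psi_j\ge\psi_k+\ip{\gamma_k}{p_j-p_k}$. Taking the origin as either
of the two points gives $0\le\psi_k\le\ip{\gamma_k}{p_k}$. Since $B_k\ge B_{k-1}$,
these inequalities and \eqref{eq:p} yield
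\[
 B_k\psi_k-B_{k-1}\psi_{k-1}\le\ip{\gamma_k}{B_kp_k-B_{k-1}p_{k-1}}
 =\ip{\gamma_k}{2B_kt_kz_{k-1}-B_k\gamma_k-B_{k-1}\zeta_{k-1}}.
\]
Adding $B_k$ times the squared norm of \eqref{eq:z}, we obtain
\begin{equation}\label{eq:step}
 B_k\psi_k+B_k\|(1+t_k)z_k+\zeta_k\|^2
 \le B_{k-1}\psi_{k-1}+B_kt_k^2\|z_{k-1}\|^2-B_{k-1}\ip{\gamma_k}{\zeta_{k-1}}.
\end{equation}
Convexity of $\mathcal S$ gives $0\le\mathcal S(z_k)\le\ip{\zeta_k}{z_k}$ and
$\ip{\zeta_{k-1}}{z_k-z_{k-1}}\le\mathcal S(z_k)$. By \eqref{eq:z},
\begin{align*}
 -\ip{\gamma_k}{\zeta_{k-1}}
 &=\ip{(1+t_k)(z_k-z_{k-1})+z_{k-1}+\zeta_k}{\zeta_{k-1}}\\
 &\le(1+t_k)\ip{\zeta_k}{z_k}+\tfrac12\|\zeta_k\|^2
 +\ip{\zeta_{k-1}}{z_{k-1}}+\tfrac12\|\zeta_{k-1}\|^2 .
\end{align*}
Let $R_0=0$ and $R_k=B_k(\psi_k+\ip{\zeta_k}{z_k}+\frac12\|\zeta_k\|^2)\ge0$. We
insert the last estimate in \eqref{eq:step} and use $B_{k-1}\le B_k$ and $t_k\ge0$
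to get
\begin{equation}\label{eq:lyap}
 R_k+B_k(1+t_k)^2\|z_k\|^2\le R_{k-1}+B_kt_k^2\|z_{k-1}\|^2 .
\end{equation}
Since $\kappa(B_k-B_{k-1})=B_k(1+2t_k)$, definition \eqref{eq:tW} gives
\[
 w_0=1-B_1t_1^2,\qquad w_k=B_k(1+t_k)^2-B_{k+1}t_{k+1}^2\quad(k\ge1).
\]
Summing \eqref{eq:lyap} over $k\le L$ now shows that
$\sum_{k=1}^Lw_k\|z_k\|^2\le(1-w_0)\|z_0\|^2$.
\end{proof}

\subsection{Hard lower-level problems}
Fix $K\ge1$, and let $\rho_k>0$ and $\pi_k\ge0$ satisfy
\begin{equation}\label{eq:profile}
 \sum_{j=k}^K\Big(\pi_j+\frac{\pi_j^2}{\rho_j}\Big)+\kappa\sum_{j=k+1}^K\rho_j
 <\kappa\pi_k,\qquad k=1,\dots,K.
\end{equation}
Let the data $D=(o_1,\dots,o_K)$ be a uniformly random orthonormal frame in a fixed
$n$-dimensional subspace of $\mathcal X$. We construct a problem on which a solver
learns essentially one vector of the frame per query.

\begin{prop}[Hard problems]\label{prop:hard}
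There are functions $f_D$ which satisfy Assumption~\ref{ass:det} with
$\mathcal S=0$ and have minimizer $h=\sum_k\sqrt{\rho_k}\,o_k$, such that,
uniformly over all solvers,
\begin{equation}\label{eq:hidden}
 \E\big\|\E[o_j\mid\F_k]\big\|^2=\mathcal O(1/n),\qquad0\le k<j\le K.
\end{equation}
\end{prop}
\begin{proof}
\emph{i) Construction.} Choose $\theta>0$ so small that \eqref{eq:profile} still
holds with $K\theta$ added on the left. Put $G_{K+1}=h$ and
\[
 G_k=\sum_{j\le k}\sqrt{\rho_j}\,o_j+\frac{\pi_k}{\sqrt{\rho_k}}\,o_k\quad(k\le K).
\]
For $1\le k\le K+1$ define the affine functions
\[
 \lambda_k(p)=-\ip{G_k}p-\frac1{\kappa-1}\sum_{j<k}
 \Big(\pi_j+\frac{\pi_j^2}{\rho_j}+\theta\Big).
\]
Let $p^*=\kappa h/(\kappa-1)$. Put $\lambda_0(p)=\Gamma\|p\|-\Gamma'$, where
$\Gamma>\max_k\|G_k\|$ and $\Gamma'$ is so large that
$\lambda_0(p^*)\le\lambda_{K+1}(p^*)$. None of these constants depends on $n$ or on
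the frame. Define
\begin{equation}\label{eq:env}
 \Lambda_k=\max_{0\le j\le k}\lambda_j,\qquad
 f_k(x)=\tfrac12\|x\|^2+\min_p\Big\{\Lambda_k(p)+\tfrac{\kappa-1}2\|x-p\|^2\Big\},
\end{equation}
and let $f_D=f_{K+1}$. The minimum is a Moreau envelope, so $f_k$ is $1$-strongly
convex and $\kappa$-smooth. Its gradient is $x+(\kappa-1)(x-p)$, where $p$ attains
the minimum. For $k\le K$, the function $f_k$ depends only on $o_1,\dots,o_k$.

\emph{ii) The minimizer.} For $1\le k\le K$,
\[
 (\kappa-1)\big(\lambda_k(p^*)-\lambda_{K+1}(p^*)\big)
 =\kappa\sum_{j>k}\rho_j-\kappa\pi_k
 +\sum_{j\ge k}\Big(\pi_j+\frac{\pi_j^2}{\rho_j}+\theta\Big)\le0 .
\]
Hence $(\kappa-1)(h-p^*)=-h\in\partial\Lambda_{K+1}(p^*)$. So $p^*$ attains the
minimum defining $f_D(h)$, and $\nabla f_D(h)=0$.

\emph{iii) Answers to queries.} We claim that there are $r,R>0$, independent of
$n$, with the following property for $1\le k\le K$. If $|\ip{o_j}x|\le r$ for all
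$j\ge k$, or if $\|x\|\ge R$, then $f_D$ and $f_k$ have the same value and gradient
at $x$.

Let $p$ attain the minimum defining $f_k(x)$. Since $\Lambda_{K+1}\ge\Lambda_k$, it
suffices to show that $\Lambda_{K+1}(p)=\Lambda_k(p)$. If $\|x\|\ge R$, then
$\|p\|\ge R-\Gamma/(\kappa-1)$, because $\Lambda_k$ is $\Gamma$-Lipschitz. For
large $R$, the value $\lambda_0(p)$ then exceeds every other $\lambda_j(p)$.

In the other case, the optimality condition shows that either $p=0$ or
\[
 (1+s)p=x+\frac1{\kappa-1}\sum_{j=1}^k\alpha_jG_j
 \quad\text{for some }s\ge0,\ \alpha_j\in[0,1].
\]
Consequently
\[
 \ip{o_k}p\le r+\frac{\rho_k+\pi_k}{(\kappa-1)\sqrt{\rho_k}},\qquad
 |\ip{o_j}p|\le r\quad(j>k).
\]
For $j>k$, the vector $G_k-G_j$ has norm at most $2\Gamma$ and equals
$\pi_k\rho_k^{-1/2}o_k$ plus a combination of $o_{k+1},\dots,o_K$. Therefore
\[
 \lambda_j(p)-\lambda_k(p)\le\frac{\pi_k+\pi_k^2/\rho_k}{\kappa-1}
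 +2\Gamma\sqrt K\,r-\frac{\pi_k+\pi_k^2/\rho_k+\theta}{\kappa-1}.
\]
This is negative for small $r$, which proves the claim.

\emph{iv) Information.} Consider a second run of the solver, with the same seed, in
which query $k$ is answered by $f_k$. Its $k$th query $\widetilde x_k$ depends only
on the seed and $o_1,\dots,o_{k-1}$. Given these, each $o_j$ with $j\ge k$ is
uniform on the unit sphere of a subspace of dimension at least $n-K$. So
$\ip{o_j}{\widetilde x_k}$ has conditional second moment at most
$\|\widetilde x_k\|^2/(n-K)$. By Chebyshev's inequality and step iii), the two runs
agree for $K$ queries outside an event of probability at most
$K^2R^2/(r^2(n-K))$.

For $j>k$, write $\E[o_j\mid\F_k]=\varphi(\mathcal T)$, where $\mathcal T$ consists
of the seed and the first $k$ answers, and $\|\varphi\|\le1$. The corresponding
record $\widetilde{\mathcal T}$ of the second run is unchanged when $o_j$ is
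replaced by $-o_j$. Thus $\E\ip{o_j}{\varphi(\widetilde{\mathcal T})}=0$, and
\[
 \E\|\varphi(\mathcal T)\|^2=\E\ip{o_j}{\varphi(\mathcal T)}
 \le2\,\mathbb P(\mathcal T\ne\widetilde{\mathcal T})=\mathcal O(1/n).\qedhere
\]
\end{proof}

\subsection{Duality and proof of the main theorem}
Let $C_K$ be the supremum of $\sum_{k=1}^K(2a_k-\rho_k)$ over $\rho_k>0$,
$\pi_k\ge0$ and $a_k\ge0$, subject to \eqref{eq:profile} and
\begin{equation}\label{eq:tails}
 \sum_{j=k}^Ka_j^2<\sum_{j=k}^K\rho_j,\qquad k=1,\dots,K.
\end{equation}
The parameters of Algorithm~\ref{alg} arise as the multipliers of this program.

\begin{lem}[No duality gap]\label{lem:dual}
We have $\sup_KC_K=C(\kappa)$, and the infimum in \eqref{eq:C} is attained.
\end{lem}
\begin{proof}
The program is convex, since $\pi^2/\rho$ is jointly convex. It is strictly
feasible: take $a_k=0$, $\pi_k=(\kappa-1)\rho_k/2$, and $\rho_k$ decreasing fast
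enough. Its value is therefore unchanged if the inequalities are made weak.

Write the nonnegative multipliers of \eqref{eq:profile} and \eqref{eq:tails} as
$B_k-B_{k-1}$ and $W_k-W_{k-1}$, with $B_0=W_0=0$. For the moment, $B$ and $W$ are
unrelated. With $\tau_k=\pi_k/\rho_k$, the Lagrangian is
\[
 \sum_{k=1}^K\Big\{2a_k-W_ka_k^2+\rho_k\big[W_k-1-\kappa B_{k-1}
 +((\kappa-1)B_k-\kappa B_{k-1})\tau_k-B_k\tau_k^2\big]\Big\}.
\]
Define
\[
 \Phi(B',B)=1+\kappa B'-\frac{((\kappa-1)B-\kappa B')_+^2}{4B},
\]
where the fraction is $0$ if $B=0$. This function is continuous on $[0,\infty)^2$,
is nondecreasing in $B'$, and tends to $-\infty$ as $B\to\infty$. The supremum of
the Lagrangian equals $\sum_{k\le K}1/W_k$ if
\begin{equation}\label{eq:dualfeas}
 0<W_k\le\Phi(B_{k-1},B_k)\quad\text{for all }k,
\end{equation}
and is infinite otherwise. Every admissible sequence provides such multipliers, so
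$C_K\le C(\kappa)$. Appendix~\ref{app:C} shows that $C(\kappa)$ is finite. By
Slater's theorem, for each $K$ there are multipliers that satisfy
\eqref{eq:dualfeas} and $\sum_{k\le K}1/W_k=C_K$.

By induction on $k$, the inequality $\Phi(B_{k-1},B_k)>0$ bounds $B_k$ uniformly in
$K$. Also $1/C(\kappa)\le W_k\le1+\kappa B_{k-1}$. A diagonal argument and Fatou's
lemma give infinite nondecreasing sequences $B,W$ that satisfy
\eqref{eq:dualfeas} and $\sum_k1/W_k\le\sup_KC_K$.

It remains to turn \eqref{eq:dualfeas} into an equality. Put $\widetilde B_0=0$,
and suppose that $\widetilde B_{k-1}\ge B_{k-1}$. Then
$\Phi(\widetilde B_{k-1},B_k)\ge W_k$, so the equation
$\Phi(\widetilde B_{k-1},\cdot)=W_k$ has a largest solution
$\widetilde B_k\ge B_k$. Since $\Phi(B',\cdot)$ is constant on
$[0,\kappa B'/(\kappa-1)]$, this solution satisfies
$(\kappa-1)\widetilde B_k\ge\kappa\widetilde B_{k-1}$. If $\widetilde B_1=0$, then
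$W_1=1$. As $\Phi(0,B)<1$ for $B>0$, induction would give $W_k=1$ for all $k$,
which contradicts summability. Hence $(\widetilde B_k)$ is admissible with weights
$W_k$, and
\[
 C(\kappa)\le\sum_k1/W_k\le\sup_KC_K\le C(\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(i): Attainment is part of Lemma~\ref{lem:dual}. The two estimates are proved in
Appendix~\ref{app:C}.

(ii): Run Algorithm~\ref{alg} with a sequence that attains \eqref{eq:C}. Take
$N=1/\delta$ and choose $L$ with $W_{L+1}\ge N$. Lemma~\ref{lem:avg} and
Proposition~\ref{prop:upper} give $\Err\le\delta\|h\|^2$ and
$\Cost\le C(\kappa)/\delta$.

Conversely, fix $(\rho,\pi,a)$ satisfying \eqref{eq:profile} and \eqref{eq:tails}.
On the problems of Proposition~\ref{prop:hard}, estimate \eqref{eq:hidden} gives
$\E\|\E[h\mid\F_k]\|^2\le\sum_{j\le k}\rho_j+o(1)$ as $n\to\infty$. Hence
$r_k\ge\sum_{j>k}\rho_j-o(1)$, uniformly over solvers. Since \eqref{eq:tails} is
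strict, Lemma~\ref{lem:low} applies for large $n$. Every scheme in the definition
of $\Cost^*$ has $\Err\le\delta\sum_k\rho_k$, so
\[
 \delta\,(\Cost^*(\kappa,\delta)+K)\ge\frac{(\sum_ka_k)^2}{\sum_k\rho_k}
 \ge\sum_k(2a_k-\rho_k).
\]
Let $\delta\to0$, take the supremum over $(\rho,\pi,a)$ and $K$, and apply
Lemma~\ref{lem:dual}.

(iii): With the same optimal sequence, draw $J=\ell$ with probability
$W_1\nu_\ell$ and return $\widetilde h=(\hh_J-\hh_{J-1})/(W_1\nu_J)$. By
\eqref{eq:identity} and Proposition~\ref{prop:upper}, we have
$\E\|\widetilde h\|^2\le\|h\|^2/W_1$ and $\hh_L\to h$. So $\widetilde h$ is
unbiased. Also $\E J=W_1\sum_\ell\ell\nu_\ell=W_1C(\kappa)$.

For the converse, use the same random problems, and let the solver query the origin
after it has stopped. Put $M_k=\mathbb P(J\ge k)$. The variable
$\widetilde h\mathbf 1_{\{J<k\}}$ is $\F_{k-1}$-measurable. Unbiasedness,
\eqref{eq:hidden} and Cauchy--Schwarz give
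\[
 \sqrt{\rho_k}=\E\ip{o_k}{\widetilde h}
 \le\big(M_k\,\E\ip{o_k}{\widetilde h}^2\big)^{1/2}+o(1).
\]
The sequence $M_k$ is nonincreasing with sum at most $T$. Bessel's inequality and
the last step in the proof of Lemma~\ref{lem:low} yield
\[
 V\sum_k\rho_k\ge(1-o(1))\sum_k\frac{\rho_k}{M_k}
 \ge(1-o(1))\frac{(\sum_ka_k)^2}T .
\]
Let $n\to\infty$ and conclude as in (ii).
\end{proof}

\subsection{Gradient descent and FISTA}
The version of FISTA in \cite{CSSW} starts from $z_0=x_0$ and iterates
\[
 x_{s+1}=\prox_{\mathcal S/\kappa}\big(z_s-\kappa^{-1}\nabla f(z_s)\big),\qquad
 z_{s+1}=x_{s+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{s+1}-x_s).
\]
Proximal gradient descent is the same iteration with $z_s=x_s$.

\begin{prop}[Cost of the standard hierarchies]\label{prop:fista}
Let $\kappa\ge4$, and restrict the infimum defining $\Cost^*(\kappa,\delta)$ to the
hierarchy $\hh_\ell=x_\ell$. For all small enough $\delta$, it is
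$\Theta(\kappa/\delta)$ for proximal gradient descent and
$\Omega(\kappa^{3/2}/\delta)$ for FISTA, with absolute constants.
\end{prop}
\begin{proof}
For $1\le s\le L$, the triangle inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:onelevel}
 \|x_s-h\|^2\le\Big(\sum_{\ell>s}\sqrt{v_\ell}+\sqrt{b_L}\Big)^2
 \le\Err\cdot(1+\Cost/s).
\end{equation}
For the lower bounds, take $\mathcal S=0$, work in one coordinate, and shift it so
that $h=0$ and $x_0=1$. Put $q=1-\kappa^{-1/2}$. On $f(x)=x^2/2$ the two methods
give $x_s=(1-1/\kappa)^s$ and $x_s=(1+s/\sqrt\kappa)q^s$. Neither sequence
vanishes, so $L\to\infty$ as $\delta\to0$. For gradient descent, apply
\eqref{eq:onelevel} with $s=\lceil\kappa\rceil$.

For FISTA, let $f(x)=\kappa x^2/2$ for $x\ge0$ and $f(x)=x^2/2$ for $x\le0$. Then
$x_1=0$. For $s\ge1$ we have $(1-1/\kappa)z_s=2qx_s-q^2x_{s-1}$, and this equals
$x_{s+1}$ whenever it is nonpositive. By induction, $x_s=(1-s)q^s$. For
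$s=\lceil\sqrt\kappa\rceil$, the quantity $sx_s^2$ is of order $\kappa^{3/2}$, and
\eqref{eq:onelevel} gives the claim.

Finally, proximal gradient descent contracts the distance to $h$ by the factor
$1-1/\kappa$ and satisfies $\|x_{k+1}-x_k\|\le2\|x_0-h\|/(k+1)$
\cite[Theorem~10.27]{Beck}. Starting this bound at $x_{\lfloor\ell/2\rfloor}$ gives
$v_\ell\le\bar v_\ell\|x_0-h\|^2$, where
$\bar v_\ell=16\ell^{-2}(1-1/\kappa)^{2\lfloor\ell/2\rfloor}$. Since
$\sum_\ell\sqrt{\ell\bar v_\ell}=\mathcal O(\sqrt\kappa)$, a large $L$ and the
allocation $N_\ell\propto\sqrt{\bar v_\ell/\ell}$ give cost
$\mathcal O(\kappa/\delta)$.
\end{proof}

\section{Lower-level solvers with stochastic gradients}\label{sec:sto}
\begin{ass}[Noisy lower level]\label{ass:sto}
Let $\mathcal X=\R^n$, $\mathcal S=0$ and $f(x)=f_0(x)-\ip\vartheta x$. The fixed
function $f_0$ is strongly convex with Lipschitz gradient and Lipschitz Hessian.
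The vector $\vartheta=\vartheta(D)$ has a bounded continuous density and a finite
fourth moment. Query $k$ at a point $x$ returns $\nabla f(x)+\xi_k$, where the
$\xi_k\sim\mathcal N(0,\Sigma)$ are independent of each other and of $D$, and
$\Sigma$ is positive definite.
\end{ass}
A least-squares term $\frac12\|Ax-D\|^2$ plus a smooth regularizer has this form up
to a constant, with $\vartheta=A^*D$. The density condition holds if $A$ is
injective and the data carry independent nondegenerate Gaussian noise. Define
\[
 H=\nabla^2f_0(h),\qquad\sigma^2=\E\tr(H^{-1}\Sigma H^{-1}).
\]
Let $x_0=0$ and $x_{k+1}=x_k-\alpha_k(\nabla f(x_k)+\xi_{k+1})$, where
$\alpha_k=\alpha(k+1)^{-\beta}$, $\alpha>0$ and $\frac12<\beta<1$. Let
$\bar x_k=(k+1)^{-1}\sum_{j\le k}x_j$. The following facts are classical; see
\cite{PJ,BM} for the first. Appendix~\ref{app:PR} proves them in the form needed
here.

\begin{lem}[Single-level efficiency]\label{lem:CR}
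Under Assumption~\ref{ass:sto}, $k\,\E\|\bar x_k-h\|^2\to\sigma^2$. The numbers
$r_k$ do not depend on the solver, and $kr_k\to\sigma^2$.
\end{lem}
Accordingly, we call an infinite hierarchy \emph{efficient} if
$c_\ell b_\ell\to\sigma^2$.

\subsection{Twice averaged SGD}
\begin{theorem}[Multilevel Cram\'er--Rao bound]\label{thm:sto}
Under Assumption~\ref{ass:sto}, the infimum of $\Cost$ over all schemes with
$\Err\le\delta$ is
\[
 (\sigma^2+o(1))\,\delta^{-1}\log^2(1/\delta)\qquad(\delta\to0).
\]
This value is attained asymptotically by the consecutive scheme
\[
 \hh_\ell=\frac1{\ell+1}\sum_{k=0}^\ell\bar x_k,\qquad N_\ell=\frac L{\ell(\ell+1)},
\]
with a suitable $L\sim\sigma^2\delta^{-1}\log(1/\delta)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:avg} with $z_k=\bar x_k$, $W_k=k$ and $N=L$. By
Lemma~\ref{lem:CR}, we obtain $\Err\le(\sigma^2+o(1))L^{-1}\log L$ and
$\Cost\le L(1+\log L)$. This proves the upper bound.

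For the lower bound, fix $0<\sigma'<\sigma$. Since $r_k$ is nonincreasing and
$kr_k\to\sigma^2$, there is $k_0\ge1$ with $r_k\ge\sigma'^2/(k+k_0)$ for all
$k\ge0$. The numbers $a_k=\sigma'/(k+k_0)$ satisfy
$\sum_{j>k}a_j^2\le\sigma'^2/(k+k_0)$. Lemma~\ref{lem:low} with
$K=\lceil1/\delta\rceil$ gives
$\delta\Cost+2\ge(\sigma'\log(1/\delta)-\mathcal O(1))^2$ for every scheme. Now let
$\sigma'\uparrow\sigma$.
\end{proof}

\subsection{Efficient solvers are not optimal}
The second average makes each approximation less accurate. The next theorem shows
that this loss is necessary, and determines its size. For $\lambda\ge1$ put
\[
 \chi(\lambda)=\frac\lambda{2\sqrt{\lambda-1}},\qquad
 \chi_*(\lambda)=\inf_{m>1}\frac{\sqrt{\lambda m-1}-\sqrt{\lambda-1}}{\log m},
\]
with $\chi(1)=\infty$.

\begin{theorem}[Accuracy of optimal hierarchies]\label{thm:rigid}
Under Assumption~\ref{ass:sto}, fix an infinite hierarchy with
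$c_\ell b_\ell\to\lambda\sigma^2$, where $1\le\lambda<\infty$. For any choices of
$L$ and $(N_\ell)$ with $\Err\le\delta$,
\[
 \liminf_{\delta\to0}\frac{\Cost}{\sigma^2\delta^{-1}\log^2(1/\delta)}
 \ge\chi_*(\lambda)^2 .
\]
For a consecutive hierarchy, $\chi_*$ may be replaced by $\chi$. We have
$\chi_*(\lambda)>1$ unless $\lambda=2$.
\end{theorem}
For efficient hierarchies the bound is
$\chi_*(1)^2=\min_{m>1}(m-1)/\log^2m=1.544\ldots$, and for efficient consecutive
hierarchies it is infinite.
\begin{proof}
The function $\chi$ is at least $1$, equals $1$ only at $2$, and tends to infinity
at $1$ and at $\infty$. Its mean
\[
 \bar\chi(\lambda,u)=\frac1u\int_0^u\chi(\lambda e^s)\,\mathrm ds
 =\frac{\sqrt{\lambda e^u-1}-\sqrt{\lambda-1}}u
\]
extends to a continuous map $[1,\infty)\times[0,\infty]\to[1,\infty]$, with
$\bar\chi(\lambda,0)=\chi(\lambda)$. This map equals $1$ only at $(2,0)$. So
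$\chi_*=\min_u\bar\chi(\cdot,u)$ is continuous and exceeds $1$ away from
$\lambda=2$.

Put $r=r_{c_\ell}$, $\lambda_\ell=b_\ell/r$ and $u_\ell=\log(b_{\ell-1}/b_\ell)$.
Both $\hh_{\ell-1}$ and $\hh_\ell$ are $\F_{c_\ell}$-measurable. By Pythagoras,
their $L^2$ distances from $\E[h\mid\F_{c_\ell}]$ are $\sqrt{b_{\ell-1}-r}$ and
$\sqrt{b_\ell-r}$. Whenever $u_\ell>0$, the triangle inequality therefore gives
\[
 \sqrt{v_\ell c_\ell}\ge\sqrt{c_\ell}\big(\sqrt{b_{\ell-1}-r}-\sqrt{b_\ell-r}\big)
 =\sqrt{c_\ell r}\;\bar\chi(\lambda_\ell,u_\ell)\,u_\ell .
\]
By Lemma~\ref{lem:CR}, $c_\ell r\to\sigma^2$ and $\lambda_\ell\to\lambda$. Since
$\sum_{\ell\le L}(u_\ell)_+\ge\log(b_0/b_L)\to\infty$, it follows that
\[
 \sum_{\ell=1}^L\sqrt{v_\ell c_\ell}\ge(\sigma\chi_*(\lambda)-o(1))\log(1/b_L).
\]
The square of the left side is at most $\Err\cdot\Cost$. Also $b_L\le\delta$, which
forces $L\to\infty$. This proves the first claim. For a consecutive hierarchy
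$u_\ell\to0$, so $\bar\chi(\lambda_\ell,u_\ell)\to\chi(\lambda)$ along the levels
with $u_\ell>0$.
\end{proof}

\subsection{Discussion}
The $\log^2$ bound of \cite{CSSW} for a single Polyak--Ruppert average is proved
for steps $\alpha_k\asymp1/k$. The steps $\alpha_k\asymp k^{-\beta}$ with
$\frac12<\beta<1$ need no knowledge of the strong convexity constant, but they make
the average efficient. By Theorem~\ref{thm:rigid}, its consecutive hierarchy then
fails to have cost $\mathcal O(\delta^{-1}\log^2\delta^{-1})$. One more running
average restores this order and gives the best constant.

\section{Conclusion}
We determined the least multilevel cost over all lower-level solvers, both for
exact gradients and for gradients with Gaussian noise. In each case a consecutive
hierarchy of weighted averages is optimal, so nothing is gained at leading order by
spacing the levels. With exact gradients, the optimal parameters are the Lagrange
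multipliers of the search for the hardest problem. With noisy gradients, the
optimal solver gives up a factor of two in mean-square accuracy in order to move
less between levels.

Our stochastic lower bounds apply to estimators that telescope along one solver
trajectory. They do not cover antithetic corrections such as those of \cite{BG},
which can exploit smoothness of the loss. We have also not treated joint solves at
$y$ and $y+\eta U$, or the reuse of solves across outer iterations.

\appendix
\section{Omitted proofs}
\subsection{Estimates for \texorpdfstring{$C(\kappa)$}{C(kappa)}}\label{app:C}
Put $\phi_k=\sqrt{\kappa B_k}$, $P_k=1+\phi_{k-1}^2$ and $s_k=t_k\sqrt{B_k}$. Then
$W_k=P_k-s_k^2$ and
\begin{equation}\label{eq:s}
 s_k=\frac{\kappa(\phi_k^2-\phi_{k-1}^2)-\phi_k^2}{2\sqrt\kappa\,\phi_k}
 =\frac{(\kappa-1)(\phi_k^2-\phi_{k-1}^2)-\phi_{k-1}^2}{2\sqrt\kappa\,\phi_k}.
\end{equation}

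\emph{i) Upper bound.} The sequence \eqref{eq:explicit} has $s_k=\sqrt{P_k/3}$ and
$W_k=2P_k/3$, so it is admissible. With $\tau=(3\kappa)^{-1/2}$, the first form of
\eqref{eq:s} gives
\[
 \phi_k-\phi_{k-1}\ge\tau\sqrt{P_k}+\frac{\phi_k}{2\kappa}
 \ge\tau\sqrt{P_k}+\frac{\tau^2}2\phi_k .
\]
For $u=\arsinh\phi_k-\arsinh\phi_{k-1}$, Taylor's formula gives
$\phi_k-\phi_{k-1}\le u\sqrt{P_k}+\frac{u^2}2\phi_k$. Hence $u\ge\tau$, and so
$\phi_k\ge\sinh(k\tau)$. It follows that
\[
 \sum_{k\ge1}\frac1{W_k}\le\frac32\sum_{k\ge0}\frac1{\cosh^2(k\tau)}
 \le\frac32\Big(1+\frac1\tau\Big)=\frac{3\sqrt3}2\sqrt\kappa+\frac32 .
\]

\emph{ii) Lower bound.} Take any admissible sequence. Since
$B_k\ge\kappa B_{k-1}/(\kappa-1)$, we have $\phi_k\uparrow\infty$. The second form
of \eqref{eq:s} gives
\begin{equation}\label{eq:int}
 \frac{\kappa-1}{\sqrt\kappa}\int_{\phi_{k-1}}^{\phi_k}\frac\phi{\phi_k}\,\mathrm d\phi
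 \le s_k+\frac{\sqrt{P_k}}{2\sqrt\kappa}.
\end{equation}
The integral is at least $(\phi_k-\phi_{k-1})/2$, and $s_k<\sqrt{P_k}$. Thus
$\phi_k-\phi_{k-1}\le\omega(1+\phi_{k-1})$, where $\omega=3\sqrt\kappa/(\kappa-1)$.
On the interval of integration we therefore have $\phi_k\le\phi+\omega(1+\phi)$ and
$P_k\le1+\phi^2$.

The inequality $s(P-s^2)\le\frac2{3\sqrt3}P^{3/2}$, valid for $s\ge0$, shows that
$s_kP_k^{-3/2}\le\frac2{3\sqrt3}W_k^{-1}$. Also $P_k^{-1}\le W_k^{-1}$. Dividing
\eqref{eq:int} by $P_k^{3/2}$ and summing, we get
\[
 \Big(\frac2{3\sqrt3}+\frac1{2\sqrt\kappa}\Big)\sum_{k\ge1}\frac1{W_k}
 \ge\frac{\kappa-1}{\sqrt\kappa}\int_0^\infty
 \frac\phi{\phi+\omega(1+\phi)}\,\frac{\mathrm d\phi}{(1+\phi^2)^{3/2}} .
\]
Since $\int_0^\infty(1+\phi^2)^{-3/2}\,\mathrm d\phi=1$, the last integral is at
least
\[
 1-\int_0^1\frac{2\omega}{\phi+\omega}\,\mathrm d\phi-2\omega
 =1-\mathcal O(\kappa^{-1/2}\log\kappa).
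\]
This proves $C(\kappa)\ge\frac{3\sqrt3}2\sqrt\kappa-\mathcal O(\log\kappa)$.\qed

\subsection{Proof of Lemma~\ref{lem:CR}}\label{app:PR}
\emph{i) The Polyak--Ruppert average.} Let $\mu$ be the strong convexity constant,
$e_k=x_k-h$ and $m_k=(\E\|e_k\|^4)^{1/2}$. For large $k$, the noise-free step
contracts by $1-\mu\alpha_k$. For a fixed vector $u$,
$\E\|u-\alpha_k\xi_{k+1}\|^4\le(\|u\|^2+3\alpha_k^2\tr\Sigma)^2$. Hence
$m_{k+1}\le(1-\mu\alpha_k)m_k+3\alpha_k^2\tr\Sigma$, and so
$m_k=\mathcal O(\alpha_k)$. Since the Hessian is Lipschitz,
\[
 (k+1)H(\bar x_k-h)=-\sum_{j=0}^k\xi_{j+1}+\sum_{j=0}^k\frac{e_j-e_{j+1}}{\alpha_j}
 +\sum_{j=0}^k\mathcal O(\|e_j\|^2).
\]
By summation by parts, the second sum has $L^2$ norm $\mathcal O(k^{\beta/2})$. The
third has $L^2$ norm $\mathcal O(k^{1-\beta})$. Both are $o(\sqrt k)$. The matrix
$H^{-1}$ is bounded and independent of the noise, so
$k\,\E\|\bar x_k-h\|^2\to\sigma^2$.

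\emph{ii) The least error.} Subtracting $\nabla f_0$ at the query points shows that
$\F_k$ is generated by the seed and $\vartheta-\xi_1,\dots,\vartheta-\xi_k$. Thus
$r_k$ does not depend on the solver, and $\limsup_kkr_k\le\sigma^2$ by step i).

The mean $\bar\vartheta$ of these $k$ observations is sufficient for $\vartheta$.
Let $p$ be the density of $\vartheta$ and $\varphi$ that of $\mathcal N(0,\Sigma)$.
The pair $(\bar\vartheta,\sqrt k(\vartheta-\bar\vartheta))$ has density
$q_k(m,z)=p(m+z/\sqrt k)\varphi(z)$, and its first marginal $p_k$ converges
pointwise to $p$. The map $\vartheta\mapsto h(\vartheta)$ is the inverse of
$\nabla f_0$ and has derivative $H^{-1}$. Writing the conditional variance with two
conditionally independent copies gives
\[
 kr_k=\iiint\frac k2\Big\|h\Big(m+\frac z{\sqrt k}\Big)
 -h\Big(m+\frac{z'}{\sqrt k}\Big)\Big\|^2
 \frac{q_k(m,z)\,q_k(m,z')}{p_k(m)}\,\mathrm dz\,\mathrm dz'\,\mathrm dm .
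\]
Where $p(m)>0$, the integrand converges to
$\frac12\|H(m)^{-1}(z-z')\|^2p(m)\varphi(z)\varphi(z')$, whose integral is
$\sigma^2$. Fatou's lemma gives $\liminf_kkr_k\ge\sigma^2$.\qed

\end{document}
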